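\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbf L^2}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Dv}{div}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}

\title{Lower bounds for the Calder\'on problem via ReLU DeepONets:\\
log-normal conductivities and arbitrary linear encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
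\maketitle

\begin{abstract}
DeepONets are known to approximate the inverse Calder\'on mapping in mean square.
We show that, for ReLU networks of fixed depth and log-normal Mat\'ern
conductivities, the convergence is at best logarithmic. Let $\log a$ be a Mat\'ern
field of smoothness $\beta>0$ on a smooth bounded domain of $\R^d$, $d\ge2$. Every
ReLU DeepONet with $L$ hidden layers and $N$ neurons, given the exact
Dirichlet-to-Neumann operator, has $L^2$ error at least
$c_\delta(L\log N)^{-(2-1/d)\beta}$ with probability at least $1-\delta$. The weights
are unrestricted, and the linear encoder and decoder may have any finite rank and be
adapted to the prior. The main tool is a doubling inequality in random media whose
constants do not depend on the boundary measurement. For sufficiently smooth,
compactly supported $\log a$, three hidden layers attain a negative power of
$\log N$ with high probability. The optimal power is not determined.
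\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Setting: the inverse Calder\'on mapping}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded domain with smooth boundary, and let
the conductivity $a$ be bounded above and below by positive constants. For
$f\in H^{1/2}(\partial\Omega)$, let $u_f\in H^1(\Omega)$ solve
\[
 \Dv(a\nabla u_f)=0\ \text{ in }\Omega,\qquad u_f=f\ \text{ on }\partial\Omega .
\]
The Dirichlet-to-Neumann operator is given by
\[
 \langle\Lambda_af,g\rangle=\int_\Omega a\nabla u_f\cdot\nabla u_g,\qquad
 \Lambda_a\in\mathcal L:=\mathcal L\big(H^{1/2}(\partial\Omega),H^{-1/2}(\partial\Omega)\big).
\]
Calder\'on \cite{Cal80} asked whether $\Lambda_a$ determines $a$. On a class where it
does, $\Lambda_a\mapsto a$ is called the \textbf{inverse Calder\'on mapping}.

\subsection{Brief review of uniqueness and stability}

For $d\ge3$, uniqueness is due to Sylvester and Uhlmann \cite{SU87} in the smooth
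case and to Caro and Rogers \cite{CR16} in the Lipschitz case. Astala and
P\"aiv\"arinta \cite{AP06} proved it for bounded conductivities in the plane. Under
a priori regularity bounds the inverse mapping has a logarithmic modulus of
continuity \cite{Ale88,BFR07}. Mandache \cite{Man01} showed by an entropy argument
that the logarithm cannot be removed; see \cite{KRS21} for a general theory.
Logarithmic rates are also optimal with statistical noise \cite{AN19}. Stability for
random conductivities is studied in \cite{RC26}.

Instability concerns perturbed data, and a suitable linear transformation of exact
data may undo it. This happens in the linearized problem \cite{Cal80}. It also
happens in the nonlinear problem for radial potentials, which Daud\'e, Maci\`a,
Mero\~no and Nicoleau \cite{DMMN24} factor into an unstable linear step and a
H\"older stable nonlinear one.

\subsection{Main goal}

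Castro, Mu\~noz and Valenzuela \cite{CMV24} proved that DeepONets approximate the
inverse Calder\'on mapping in mean square, for any distribution of the data with
finite second moment. Their networks have seven layers, and no bound on the size is
given. We ask which rates can be added to this theorem.

The data are exact, the weights are unbounded, and the basis used to encode the
input may be chosen after the distribution. A lower bound in this setting therefore
needs \emph{one} distribution that is hard for \emph{all} encoders. We prove that the
usual log-normal priors have this property, and that each ReLU network fails on most
of their samples.

\subsection*{Organization of this paper}

Section \ref{S2} reviews related work on operator learning. Section \ref{S3} defines
the networks and priors, and Section \ref{S4} states the results. Section \ref{S5}
collects estimates for the conductivity equation. Sections \ref{S6} and \ref{S7}
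study a single linear measurement, first for a fixed conductivity and then for a
random one. Section \ref{S8} applies this to DeepONets, and Section \ref{S9}
discusses the scope of the results.

\section{Deep Learning techniques in the Calder\'on problem}\label{S2}

\subsection{Approximation results}

Besides \cite{CMV24}, universal approximation of the inverse mapping was obtained by
Abhishek and Strauss \cite{AS24} and by de Hoop, Kovachki, Lassas and Nelsen
\cite{dHKLN25}. The experiments in the latter include log-normal conductivities.
Wu, Li and Lin \cite{WLL26} give exponential upper bounds on the size of ReLU
DeepONets for logarithmically stable problems. For the direct mapping, under
regularity and smallness assumptions, Kow, Aspri, Francini and Wang \cite{KAFW26}
construct neural operators whose depth is logarithmic, and whose ranks are algebraic,
in the inverse accuracy.

\subsection{Lower bounds}

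Lanthaler, Mishra and Karniadakis \cite{LMK22} bound the error of a DeepONet from
below by the spectral tail of the output covariance. For Mat\'ern priors this gives
at most an algebraic bound. Lanthaler and Stuart \cite{LS23} and Lanthaler
\cite{Lan23} prove a curse of parametric complexity, for operators constructed for
that purpose inside a smoothness class.

In finite dimensions, a ReLU network of depth $L$ and size $N$ cannot approximate a
smooth nonlinear function to accuracy better than $N^{-O(L)}$ \cite{Yar17,SS17}. This
comes from counting affine pieces along a segment, as in \cite{Tel16}. The same scale
appears below. Here, however, the inputs lie on the curved set of
Dirichlet-to-Neumann operators, and the encoder can distort this set without bound.
We are not aware of an earlier logarithmic lower bound for the inverse Calder\'on
mapping that holds for a prescribed Gaussian prior and all linear encoders.

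\section{Introduction to the DeepONets and the priors}\label{S3}

\subsection{ReLU DeepONets}

Let $\sigma(t)=\max(t,0)$, applied to vectors coordinatewise.

\begin{definition}\label{def:net}
Let $L\ge1$ and $N\ge2$. A ReLU DeepONet of depth $L$ and size at most $N$ is a map
\[
 F=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1:\mathcal L\to L^2(\Omega),
\]
where $A_1:\mathcal L\to\R^{N_1}$, $A_m:\R^{N_{m-1}}\to\R^{N_m}$ and
$A_{L+1}:\R^{N_L}\to L^2(\Omega)$ are continuous affine maps, $N_m\ge1$, and
$N_1+\dots+N_L\le N$.
\end{definition}

In \cite{CMV24} the input is viewed in
$W_\mu=L^2(H^{1/2}\times H^{1/2},\mu\otimes\mu)$ or in
$V_\mu=L^2(H^{1/2},\mu;H^{-1/2})$, where $\mu$ is a probability measure with finite
second moment. It is then projected on finitely many basis vectors. Since
$\mathcal L$ maps continuously into both spaces, this projection can be absorbed in
$A_1$, and the output expansion in $A_{L+1}$. Definition \ref{def:net} thus contains
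their ReLU networks for all bases. Input and output dimensions are not counted in $N$.

\subsection{Log-normal conductivities}

Fix $0<\alpha<1$ and let $X$ be the closure of $C^\infty(\overline\Omega)$ in
$C^\alpha(\overline\Omega)$. We write $a=e^\theta$, $\Lambda(\theta)=\Lambda_a$ and
$X_R=\{\theta\in X:\norm\theta_{C^\alpha}\le R\}$.

\begin{assumption}\label{ass}
$\gamma$ is a Gaussian measure on $X$ with Cameron--Martin space $\HH$. There are a
ball $B\Subset\Omega$ and $\beta>0$ such that $C_c^\infty(B)\subset\HH$ and
\[
 \norm h_\HH\le C\norm h_{H^{s}(\R^d)}\quad\text{for all }h\in C_c^\infty(B),
 \qquad s=\beta+d/2 .
\]
\end{assumption}

The main example is the Mat\'ern field of smoothness $\beta$: the restriction to
$\Omega$ of the centered stationary field with spectral density proportional to
$(\tau^2+|\xi|^2)^{-s}$, $\tau>0$. Here any $\alpha<\min(\beta,1)$ is allowed. One may
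also multiply it by a smooth cutoff equal to one on $B$. We center $B$ at the origin.

\section{Main Results}\label{S4}

\subsection{Lower bound for the inverse Calder\'on mapping}

Put $q=(2-1/d)\beta$.

\begin{theorem}\label{MT1}
Under Assumption \ref{ass}, for every $\delta>0$ there is $c>0$ such that every ReLU
DeepONet $F$ of depth $L$ and size at most $N$ satisfies
\[
 \gamma\Big(\theta:\ \norm{F(\Lambda(\theta))-e^\theta}_{L^2(\Omega)}
 \le c\,(L\log N)^{-q}\Big)\le\delta .
\]
The constant $c$ does not depend on $F$, $L$ or $N$.
\end{theorem}

Hence accuracy $\varepsilon$ on even one percent of the samples requires
$N\ge\exp(c\,\varepsilon^{-1/q}/L)$. If the size is polynomial in $1/\varepsilon$, the
depth must be at least $c\,\varepsilon^{-1/q}/\log(1/\varepsilon)$.

As in \cite{CMV24}, let $Y_M(\Omega)$ consist of the conductivities with
$1/M\le a\le M$, assumed Lipschitz if $d\ge3$. Let $\Sigma_M$ be the inverse
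Calder\'on mapping on $\Lambda(Y_M(\Omega))$.

\begin{corollary}\label{cor}
Let $\theta$ be a Mat\'ern field of smoothness $\beta$, with $\beta>1$ if $d\ge3$. Let
$M>1$, let $\mu$ have full support, and let $\nu$ be the law of $\Lambda(\theta)$ in
$W_\mu$ or $V_\mu$. Then $\nu$ has finite second moment, and there is $c>0$ such that
\[
 \int_{\Lambda(Y_M(\Omega))}\norm{\Sigma_M(T)-F(T)}_{L^2(\Omega)}^2\,\nu(dT)
 \ge c\,(L\log N)^{-2q}
\]
for all $L,N$ and every ReLU DeepONet $F$ of depth $L$ and size at most $N$.
\end{corollary}

\subsection{A doubling inequality for all measurements}

A \emph{measurement} is a continuous linear functional $\ell$ on $\mathcal L$ with
$\ell(T^*)=\ell(T)$. The symmetry is no restriction, because $\Lambda_a^*=\Lambda_a$.
Let $\LL=L^2(\Omega;\R^d)$ and let $U=U_\theta:H^{1/2}(\partial\Omega)\to\LL$ be the
map $f\mapsto\nabla u_f$. An operator $A$ on $\LL$ is \emph{supported in} $D$ if
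$A=\one_DA\one_D$. Given $\rho_0>0$, write $B_r=B(0,r\rho_0)$. The
\emph{sensitivity} of $\ell$ to $B_r$ is
\[
 S^\ell_\theta(r)=\sup\big\{|\ell(U^*AU)|:\ A\text{ supported in }B_r,\ \norm A\le1\big\}.
\]
It is finite and nondecreasing in $r$.

\begin{theorem}\label{MT2}
Under Assumption \ref{ass}, for every $R>0$ there are $\rho_0,C>0$ such that, for
every measurement $\ell$ and every $p\ge0$,
\[
 \gamma\big(\theta\in X_R:\ S^\ell_\theta(1)>e^{p}S^\ell_\theta(1/2)\big)\le Ce^{-p/4}.
\]
\end{theorem}

For $\ell(T)=\langle Tf,f\rangle$ one has $S^\ell_\theta(r)=\int_{B_r}|\nabla u_f|^2$.
In this case Theorem \ref{MT2} is a doubling inequality with constants independent of
the boundary value $f$. For $a=1$, harmonic polynomials of high degree show that no
such inequality holds.

\subsection{A logarithmic upper bound}

At fixed depth, a power of $\log N$ is the correct scale for smooth, compactly
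supported fields. This is a routine consequence of stability, in the spirit of
\cite{WLL26}.

\begin{proposition}\label{upper}
Suppose that $\gamma$-almost every $\theta$ is supported in a fixed set
$D'\Subset\Omega$ and lies in $H^m(\Omega)$, where $m>d/2+2$. For every $\delta>0$
there are $C,q'>0$ such that, for all large $N$, some ReLU DeepONet of depth $3$ and
size at most $N$ has error at most $C(\log N)^{-q'}$ with probability at least
$1-\delta$.
\end{proposition}

\subsection{Method of proof}

Suppose that the sensitivity of a measurement grows by a bounded factor across a
shell of width $\eps$. We show that two small inclusions then detect this sensitivity
through derivatives of order at most four, with a loss polynomial in $\eps$. Two
inclusions also scatter a polynomial fraction of it to the origin. The expansions are
of the polarization tensor type of Friedman and Vogelius \cite{FV89}. A Gaussian prior
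fluctuates in the direction of every such inclusion, so it is unlikely to cancel the
scattered part. Borel's classical growth argument supplies a suitable shell, and
Theorem \ref{MT2} follows.

Its exponential tail allows a union bound over all activation patterns of a network.
We deduce that, with high probability, no neuron switches when the boundary data of
an interior ball change by $N^{-CL}$. Comparing the value of a function with its
derivatives in this way is related to Kane's anticoncentration bounds for Gaussian
polynomials \cite{Kan12}. An entropy count in the style of \cite{Man01} ends the proof.

\section{A brief review of estimates for the conductivity equation}\label{S5}

From now on $R$ is fixed and $\theta\in X_R$. Constants $C,c>0$ may change from line
to line. They depend on $R$, $\Omega$ and the data of Assumption \ref{ass}, but never
on $\theta$, $\ell$ or the network. Linear maps are extended complex linearly, and $*$
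denotes transposition.

\subsection{Perturbation of the Dirichlet-to-Neumann operator}

For $V\in\LL$ let $\Gamma V=\nabla w$, where $w\in H_0^1(\Omega)$ solves
$\Dv(a\nabla w)=\Dv V$. Then $\Gamma^*=\Gamma$ and $\norm\Gamma\le\norm{1/a}_\infty$.

\begin{lemma}\label{pert}
Let $a'=a+b$ be another conductivity, with operators $U',\Gamma'$, and put
$T=b-b\Gamma'b$. Then
\[
 U=(I+\Gamma b)U',\qquad U'=U-\Gamma TU,\qquad \Lambda_{a'}=\Lambda_a+U^*TU .
\]
If $\norm b_\infty\norm\Gamma\le1/2$, then $T=b(I+\Gamma b)^{-1}$.
\end{lemma}

\begin{proof}
The function $w=u_f'-u_f\in H_0^1$ satisfies $\Dv(a\nabla w)=-\Dv(b\nabla u'_f)$ and
$\Dv(a'\nabla w)=-\Dv(b\nabla u_f)$. So $U'-U=-\Gamma bU'=-\Gamma'bU$, and $bU'=TU$.
The weak formulation gives $\Lambda_{a'}-\Lambda_a=U^*bU'$. The last claim follows
from $(I+\Gamma b)\Gamma'=\Gamma$.
\end{proof}

For $b=a(e^h-1)$ we write $T=T(h)$. This operator is supported in the support of $h$.
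It extends to a holomorphic function of complex $h$ with $\norm h_\infty\le c$, and
there $\norm{T(h)}\le C$ and $T(h)^*=T(h)$.

\subsection{Interior estimates}

Let $u$ solve $\Dv(a\nabla u)=0$ in $B(x,\rho)\subset\Omega$. Interior regularity
\cite[Theorems 8.17 and 8.32]{GT01} and Poincar\'e's inequality give
\begin{equation}\label{sch}
 \sup_{B(x,\rho/2)}|\nabla u|+\rho^\alpha[\nabla u]_{C^\alpha(B(x,\rho/2))}
 \le C\rho^{-d/2}\norm{\nabla u}_{L^2(B(x,\rho))}.
\end{equation}
For a smooth domain $D\subset\Omega$, let $P_D$ be the orthogonal projection of $\LL$
onto the gradients of $H^1$ solutions in $D$, extended by zero. Note that
$P_DU=\one_DU$. The next proof adapts a trace argument of Li \cite{Li97}.

\begin{lemma}\label{sing}
Let $D'\Subset D$. For every integer $k\ge1$, the operator $\one_{D'}P_D$ has at most
$C_{D,D'}k^{d-1}$ singular values larger than $e^{-k}$.
\end{lemma}

\begin{proof}
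Let $D_i=\{x\in D:\dist(x,\partial D)>ci/k\}$, $0\le i\le k$, with $c$ so small that
these sets are smooth and contain $D'$. Put $R_i=\one_{D_i}P_{D_{i-1}}$, so that
$\one_{D'}P_D=\one_{D'}R_k\cdots R_1$. By \eqref{sch},
\[
 \norm{R_i}_{\rm HS}^2\le C\int_{D_i}\dist(x,\partial D_{i-1})^{-d}\,dx\le Ck^{d-1}.
\]
By the inequality of means, the product of the $j$ largest singular values of $R_i$ is
at most $(Ck^{d-1}/j)^{j/2}$. This product is the norm of the $j$th exterior power,
so it is submultiplicative. Hence the $j$th singular value of $\one_{D'}P_D$ is at most
$(Ck^{d-1}/j)^{k/2}$. Take $j\ge e^2Ck^{d-1}$.
\end{proof}

\subsection{Small inclusions}

For real $\varphi\in C_c^\infty(B(0,1))$ with $|\varphi|\le1$, put
$\varphi_{x,\rho}=\varphi((\cdot-x)/\rho)$. Let $J:\R^d\to\LL$ be
$J\omega=\one_{B(x,\rho)}\omega$. The polarization tensor
\[
 Q(t)=\rho^{-d}J^*T(t\varphi_{x,\rho})J
\]
is a symmetric matrix, holomorphic and bounded by $C$ for $|t|\le c$.

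\begin{lemma}\label{freeze}
There are $\rho_0>0$ and a finite set $\Phi$ of profiles $\varphi$ with the following
properties, for all distinct $x,y\in B$.
\begin{enumerate}
\item[(i)] Off the diagonal, $\Gamma$ has a matrix kernel with
$\Gamma(y,x)=\Gamma(x,y)^*$. Within distance $c|x-y|$ of $(x,y)$ it is bounded by
$C|x-y|^{-d}$, and its $C^\alpha$ seminorm is bounded by $C|x-y|^{-d-\alpha}$.
\item[(ii)] If $|x-y|\le6\rho_0$, then $|\Gamma(x,y)\omega|\ge c|\omega|$ for all
$\omega\in\R^d$.
\item[(iii)] If $\rho\le\rho_0$, every real symmetric matrix of operator norm at most
one is a linear combination of the matrices $Q'(0),Q''(0)$, $\varphi\in\Phi$, with
coefficients bounded by $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D,D'\subset\Omega$ be disjoint balls of radius $c|x-y|$ about $x$ and $y$. If $V$
is supported in $D'$, then $\Gamma V$ is the gradient of a solution in $D$, and
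likewise with $D,D'$ exchanged. Since $\Gamma$ is symmetric,
$\one_D\Gamma\one_{D'}=P_D\Gamma P_{D'}$. Applying \eqref{sch} in each variable gives (i).

Take any sequences $\theta_n\in X_R$, $x_n\in B$ and $\rho_n\to0$. The conductivities
$a_n(x_n+\rho_n\,\cdot)/a_n(x_n)$ are uniformly elliptic and tend to $1$ locally
uniformly, on domains that exhaust $\R^d$. Let $\widetilde\Gamma_n$ be their
operators. For compactly supported $V$, the fields $\widetilde\Gamma_nV$ are bounded
in $L^2(\R^d)$. Any weak limit is curl free and has divergence $\Dv V$. Thus
$\widetilde\Gamma_nV\rightharpoonup\Gamma^0V$, where
$\Gamma^0=\nabla\Delta^{-1}\Dv$.

By (i) and the Arzel\`a--Ascoli theorem, the kernels
$a_n(x_n)\rho_n^d\Gamma_n(x_n+\rho_nz,x_n)$ converge locally uniformly in $z\ne0$ to
\[
 |\mathbb S^{d-1}|^{-1}|z|^{-d}\big(I-d\,zz^*/|z|^2\big).
\]
This matrix is invertible. As the sequences were arbitrary, (ii) follows by taking
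$\rho_n=|x_n-y_n|$.

Next, $T(th)=t\,ah+t^2(\tfrac12ah^2-ah\Gamma ah)+O(t^3)$. The weak convergence gives,
uniformly in $\theta$ and $x$ as $\rho\to0$,
\[
 \frac{Q'(0)}{a(x)}\to\Big(\int\varphi\Big)I,\qquad
 \frac{Q''(0)}{a(x)}\to\Big(\int\varphi^2\Big)I-2G_\varphi,\qquad
 G_\varphi=\int|\widehat\varphi(\xi)|^2\frac{\xi\xi^*}{|\xi|^2}\,d\xi ,
\]
with the unitary Fourier transform. If $\varphi=\chi(x)\cos(\lambda\omega\cdot x)$
with $\chi\ne0$ and $|\omega|=1$, then $G_\varphi$ tends to a positive multiple of
$\omega\omega^*$ as $\lambda\to\infty$. So finitely many $G_\varphi$ span the
symmetric matrices. Add one profile with $\int\varphi\ne0$. The limits above then span
as well, and this persists with bounded coefficients for small $\rho$.
\end{proof}

We fix this $\rho_0$, decreased so that $B_3\subset B$.

\section{A characterization of the sensitivity of a measurement}\label{S6}

Fix a measurement $\ell$, and write $S=S^\ell_\theta$ and
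$g(\theta)=\ell(\Lambda(\theta))$. By Lemma \ref{pert},
\begin{equation}\label{hol}
 |g(\theta+h)-g(\theta)|=|\ell(U^*T(h)U)|\le CS(r)
\end{equation}
for complex $h$ supported in $B_r$ with $\norm h_\infty\le c$. This section proves a
converse.

\subsection{The kernel of a measurement}

For bounded operators $E,E':\LL\to\mathbb C^d$, define the matrix $[E,E']$ by
\[
 A:[E,E']=\ell(U^*E^*AE'U)\quad\text{for all $d\times d$ matrices }A,
\]
where $A:A'=\sum A_{ij}A'_{ij}$. The bracket is bilinear. It satisfies
$[E',E]=[E,E']^*$ and $[A_1E,A_2E']=A_1[E,E']A_2^*$. If $E=E\one_{B_r}$ and
$E'=E'\one_{B_r}$, then
\begin{equation}\label{br}
 |[E,E']|\le C\norm E\norm{E'}S(r).
\end{equation}
For $x\in D$ let $e_xV=(P_DV)(x)$, and put $K_\theta(x,y)=[e_x,e_y]$. This does not
depend on $D$, because $e_xUf=\nabla u_f(x)$. It is continuous in $\theta\in X$ by
the Schauder estimates. Taking $D=B_{1/2}$ gives
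\begin{equation}\label{K0}
 |K_\theta(0,0)|\le CS(1/2).
\end{equation}

\subsection{Detection by two inclusions}

Given a finite set $\mathcal D_\eps$ of functions, consider those of its elements that
are supported in $B_r$. Let $\mathcal C_\eps(r)$ be their absolutely convex hull,
understood to contain $0$. Let $\mathcal V_\eps(r)\subset\mathcal C_\eps(r)$ be the
set of sums $\frac14(\pm h_1\pm\dots\pm h_j)$ of $j\le4$ such elements, with
repetitions allowed. For a homogeneous polynomial $P$ of degree $1\le j\le4$,
\begin{equation}\label{pol}
 \sup_{\mathcal C_\eps(r)}|P|\le C\max_{\mathcal V_\eps(r)}|P|.
\end{equation}
Indeed, the left side is at most the largest value of the associated symmetric
$j$-linear form on such elements. The polarization identity bounds this value by the
right side.

\begin{proposition}\label{detect}
For each $0<\eps\le1/2$ there is a set $\mathcal D_\eps\subset C_c^\infty(B_3)$,
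independent of $\ell$ and $\theta$, of at most $\eps^{-C}$ functions $h$ with
$\norm h_\infty\le1$ and $\norm h_\HH\le\eps^{-C}$, such that the following holds.
Suppose that $\theta\in X_R$, $1/2\le r\le2$ and $0<S(r+\eps)\le eS(r)$.
\begin{enumerate}
\item[(a)] For some $v\in\mathcal V_\eps(r+\eps)$, one of the first four derivatives
of $t\mapsto g(\theta+tv)$ at $0$ has modulus at least $\eps^CS(r+\eps)$.
\item[(b)] For some $v\in\mathcal V_\eps(r+\eps)$, the same is true of
$t\mapsto K_{\theta+tv}(0,0)$. For this $v$, the function extends holomorphically to
$|t|<c$ with bound $\eps^{-C}S(r+\eps)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Normalize $S(r+\eps)=1$ and take $D=B_{r+\eps}$. Since $\eps\le1/2$, constants can be
absorbed in powers of $\eps$. By \eqref{sch}, the map $x\mapsto e_x$ has $C^\alpha$
norm at most $\eps^{-C}$ on $B_{r+\eps/2}$. By \eqref{br}, so does $K=K_\theta$ on
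$B_{r+\eps/2}\times B_{r+\eps/2}$.

\medskip\noindent
\textbf{Step 1. The kernel is large somewhere.}
Partition $B_r$ into at most $\eps^{-C}$ cells $O_j$, choose $y_j\in O_j$, and put
$\Pi=\sum_j\one_{O_j}e_{y_j}$. If the diameters are a sufficiently high power of
$\eps$, then $\norm{\one_{B_r}P_D-\Pi}\le1/20$. Let $A$ be supported in $B_r$ with
$\norm A\le1$. Then $U^*AU=U^*P_DAP_DU$, and $P_DAP_D-\Pi^*A\Pi$ is supported in $D$
with norm at most $1/8$. Hence
\[
 |\ell(U^*AU)|\le\tfrac18+|\ell(U^*\Pi^*A\Pi U)|
 \le\tfrac18+\eps^{-C}\max_{j,k}|K(y_j,y_k)|.
\]
As $S(r)\ge1/e$, the maximum is at least $\eps^C$. By H\"older continuity we can move
the two points onto the lattice $\eps^{C_1}\mathbb Z^d$, for a large fixed $C_1$. We
obtain distinct nonzero lattice points $x_1,x_2\in B_{r+\eps/4}$ and unit vectors
$\omega_1,\omega_2$ with
\begin{equation}\label{large}
 |\omega_1\cdot K(x_1,x_2)\omega_2|\ge\eps^C .
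\end{equation}

Put $\rho=\eps^{C_2}$, where $C_2$ is large and will be chosen last. Let
$\mathcal D_\eps$ consist of the $\varphi_{x,\rho}$ supported in $B_3$ with
$\varphi\in\Phi$ and $x\in\eps^{C_1}\mathbb Z^d$. Until $C_2$ is chosen, all constants
are independent of it, and $O(\rho^m)$ denotes a term of norm at most
$\eps^{-C}\rho^m$.

\medskip\noindent
\textbf{Step 2. Expansions.}
Set $x_0=0$, $K_{ij}=K(x_i,x_j)$ and $\Gamma_{ij}=\Gamma(x_i,x_j)$. Choose
$h_1,h_2\in\mathcal D_\eps$ centered at $x_1,x_2$, and perturb $\theta$ by
$h=t_1h_1+t_2h_2$, with complex $|t_i|\le c$. Let $D_i=B(x_i,\rho)$ and
$T_i=T(t_ih_i)$, and let $J_i$ and $Q_i=Q_i(t_i)$ be as in Section \ref{S5}. For a
function $Y(t_1,t_2)$ write
\[
 \Delta_1Y=Y(t_1,0)-Y(0,0),\quad \Delta_2Y=Y(0,t_2)-Y(0,0),\quad
 \Delta_{12}Y=Y-Y(0,0)-\Delta_1Y-\Delta_2Y .
\]
Let $G_0V=(\Gamma V)(0)$ for $V$ supported in $D_1\cup D_2$. By \eqref{sch} and Lemma
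\ref{freeze}(i),
\begin{equation}\label{app}
\begin{gathered}
 \one_{D_i}P_D=J_ie_{x_i}+O(\rho^{d/2+\alpha}),\qquad
 G_0\one_{D_i}=\Gamma_{0i}J_i^*+O(\rho^{d/2+\alpha}),\\
 \one_{D_1}\Gamma\one_{D_2}=J_1\Gamma_{12}J_2^*+O(\rho^{d+\alpha}),\qquad
 J_i=O(\rho^{d/2}).
\end{gathered}
\end{equation}
Put $\Gamma_{\rm off}=\one_{D_1}\Gamma\one_{D_2}+\one_{D_2}\Gamma\one_{D_1}=O(\rho^d)$.
Factoring the block diagonal part out of $I+\Gamma b$ on $L^2(D_1\cup D_2)$ gives
$T(h)=(T_1+T_2)\big(I+\Gamma_{\rm off}(T_1+T_2)\big)^{-1}$. Therefore
\[
 \Delta_iT=T_i,\qquad \Delta_{12}T=-T_1\Gamma T_2-T_2\Gamma T_1+O(\rho^{2d}),
\]
with a remainder supported in $D_1\cup D_2$. Insert this and \eqref{app} into
$g(\theta+h)-g(\theta)=\ell(U^*P_DT(h)P_DU)$ to get
\begin{equation}\label{e1}
 \Delta_{12}g=-2\rho^{2d}(Q_1\Gamma_{12}Q_2):K_{12}+O(\rho^{2d+\alpha}).
\end{equation}

Since $U'=U-\Gamma TU$, the matrix $Y=K_{\theta+h}(0,0)$ equals $[E,E]$, where
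$E=e_0-G_0T(h)P_D$. In particular $Y$ is holomorphic in $(t_1,t_2)$ and bounded by
$\eps^{-C}$. Moreover,
\begin{align*}
 \Delta_iE&=-\rho^d\,\Gamma_{0i}Q_ie_{x_i}+O(\rho^{d+\alpha}),\\
 \Delta_{12}E&=\rho^{2d}\big(\Gamma_{01}Q_1\Gamma_{12}Q_2e_{x_2}
 +\Gamma_{02}Q_2\Gamma_{21}Q_1e_{x_1}\big)+O(\rho^{2d+\alpha}).
\end{align*}
With $\sym A=(A+A^*)/2$, bilinearity and \eqref{br} give
\begin{align}
 \Delta_iY&=-2\rho^d\sym(\Gamma_{0i}Q_iK_{i0})+O(\rho^{d+\alpha}),\label{e2}\\
 \Delta_{12}Y&=2\rho^{2d}\sym\big(\Gamma_{01}Q_1K_{12}Q_2\Gamma_{20}
 +\Gamma_{01}Q_1\Gamma_{12}Q_2K_{20}\notag\\
 &\hspace{3.4cm}+\Gamma_{02}Q_2\Gamma_{21}Q_1K_{10}\big)+O(\rho^{2d+\alpha}).\label{e3}
\end{align}

\medskip\noindent
\textbf{Step 3. The main terms are not all small.}
By Cauchy's estimates, \eqref{e1}--\eqref{e3} can be differentiated at $0$, up to
twice in each variable, with remainders of the same order. The main terms are linear
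in each $Q_i$ that occurs. Now vary the two profiles and use Lemma \ref{freeze}(iii).
Linear combinations of these derivatives, with bounded coefficients, satisfy
\eqref{e1}--\eqref{e3} with $Q_1,Q_2$ replaced by any prescribed symmetric matrices of
operator norm at most one.

In \eqref{e1} take $Q_1=\omega_1\omega_1^*$. Then
$(Q_1\Gamma_{12}Q_2):K_{12}=\Gamma_{21}\omega_1\cdot Q_2K_{21}\omega_1$. Let $Q_2$ be a
reflection that aligns $K_{21}\omega_1$ with $\Gamma_{21}\omega_1$. The result is at
least $\eps^C$, by \eqref{large} and Lemma \ref{freeze}(ii).

In \eqref{e2} and \eqref{e3} take $Q_i=\omega_i\omega_i^*$. Put
$m_i=\Gamma_{0i}\omega_i$ and $n_i=K_{0i}\omega_i$, so that $c\le|m_i|\le\eps^{-C}$.
The three matrices in the main terms are $\sym(m_1n_1^*)$, $\sym(m_2n_2^*)$ and
\[
 (\omega_1\cdot K_{12}\omega_2)\sym(m_1m_2^*)
 +(\omega_1\cdot\Gamma_{12}\omega_2)\sym(m_1n_2^*+m_2n_1^*).
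\]
Let $\eta$ be the largest of their norms. Since $|\sym(mn^*)|\ge|m||n|/2$, the first
two give $|n_i|\le C\eta$. The third then gives
$|\omega_1\cdot K_{12}\omega_2|\le\eps^{-C}\eta$. So $\eta\ge\eps^C$ by \eqref{large}.

Choose $C_2$ so large that the remainders are at most half of these main terms. Then
each of $g$ and $Y$ has, for some pair of profiles, a derivative at $0$ of total order
between $1$ and $4$ and of size at least $\eps^C$. Polarization in the span of
$h_1,h_2$ provides the directions $v$.
\end{proof}

\section{Measurements of a random conductivity}\label{S7}

\subsection{How to bound the probability of small values}

We use a standard fact \cite{Bog98}. Let $v_1,\dots,v_n\in\HH$ be linearly independent,
with Gram matrix $G$. Then, under $\gamma$,
\begin{equation}\label{gauss}
 \theta=\theta_0+\sum_i\xi_iv_i,\qquad \xi\sim\mathcal N(0,G^{-1})
 \text{ independent of }\theta_0 .
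\end{equation}

\begin{lemma}\label{small}
Let $z:X\to\R$ be continuous, $\norm v_\HH\le1$, $0<\lambda\le1$ and $\delta>0$. Let
$Z(z,v,\lambda,\delta)$ be the set of $\theta\in X$ such that
$z(\theta+tv)=\sum_{j\ge0}c_jt^j$ for $-1<t<1$, where for some $A>0$
\[
 |c_0|\le\delta A,\qquad \sup_{j\ge1}|c_j|\le A,\qquad
 \max_{1\le j\le4}|c_j|\ge\lambda A .
\]
Then $\gamma(Z(z,v,\lambda,\delta))\le C\lambda^{-2}\delta^{1/4}$, with an absolute
constant $C$.
\end{lemma}

\begin{proof}
The set $Z$ is Borel, since restricting $A$ to $[1/n,n]$ defines a closed set. We may
assume $v\ne0$ and $\delta\le\lambda^2$.

Take $\theta\in Z$ and put $y(t)=z(\theta+tv)$. The derivatives of $y$ of orders $1$
to $5$ are at most $CA$ on $[-1/2,1/2]$. So for some $1\le j\le4$ we have
$|y^{(j)}|\ge\lambda A/2$ on $I=[-c\lambda,c\lambda]$. If $t\in I$ and
$\theta+tv\in Z$ with constant $A'$, then $\lambda A'\le CA$, and therefore
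$|y(t)|\le C\delta A/\lambda$.

The sublevel set estimate \cite{CCW99} states that $|y^{(j)}|\ge m$ on an interval
implies $|\{|y|\le\eta\}|\le C_j(\eta/m)^{1/j}$ there. Hence these $t$ form a set of
measure at most $C(\delta/\lambda^2)^{1/4}$.

It follows that on every line $t\mapsto\theta_0+tv$, the set $Z$ occupies a fraction
at most $C\lambda^{-2}\delta^{1/4}$ of each interval of length $c\lambda$. By
\eqref{gauss}, the conditional density of $t$ is unimodal and bounded by one. Summing
over a partition of $\R$ into such intervals proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{MT2}}

Put $\eps_j=(j+2)^{-2}$, $r_0=1$ and $r_{j+1}=r_j+\eps_j<2$. Let $\theta\in X_R$
satisfy $S(1)>e^pS(1/2)$. Since $0<S(1)\le S(2)<\infty$, there is a first $j\ge0$ with
$S(r_{j+1})\le eS(r_j)$. For this $j$ we have $S(r_j)\ge e^jS(1)$, so \eqref{K0} gives
\[
 |K_\theta(0,0)|\le Ce^{-p-j}S(r_{j+1}).
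\]
Apply Proposition \ref{detect}(b) with $r=r_j$ and $\eps=\eps_j$. Multiply its
direction by a fixed power of $\eps_j$, so that the resulting $v$ has
$\norm v_\HH\le1$ and the disc of holomorphy contains the closed unit disc. By Cauchy's
estimates, with $A=\eps_j^{-C}S(r_{j+1})$,
\[
 \theta\in Z(z,v,\eps_j^{C},e^{-p-j}),
\]
where $z$ is one of the entries of $\theta\mapsto K_\theta(0,0)$. For each $j$, the
pair $(z,v)$ belongs to a fixed list of length at most $\eps_j^{-C}$. By Lemma
\ref{small}, the event has probability at most
\[
 \sum_{j\ge0}(j+2)^Ce^{-(p+j)/4}\le Ce^{-p/4}.\tag*{$\square$}
\]

\section{Bounds for DeepONets approximating the inverse mapping}\label{S8}

\subsection{Distance of the neurons from their thresholds}

Consider a ReLU DeepONet of depth $L$ and size at most $N$, so that $L\le N$. Let
$z_i(\theta)$ be the argument of $\sigma$ at neuron $i$ when the input is
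$\Lambda(\theta)$. It is continuous on $X$.

For $\pi\in\{0,1\}^N$, replace the activation of each neuron $j$ by multiplication by
$\pi_j$. The argument at neuron $i$ becomes
\[
 z_{i,\pi}(\theta)=c_{i,\pi}+\ell_{i,\pi}(\Lambda(\theta)),
\]
where $\ell_{i,\pi}$ is a measurement. Let $\pi(\theta)_j=1$ if $z_j(\theta)>0$, and
$\pi(\theta)_j=0$ otherwise. If $|t'-t|\le|t|$, then $\sigma(t')=\one_{t>0}\,t'$.
Induction on the layers therefore gives, for $\pi=\pi(\theta)$:
\begin{equation}\label{pattern}
\begin{gathered}
 \text{if }|z_{j,\pi}(\theta')-z_{j,\pi}(\theta)|\le|z_j(\theta)|
 \text{ for all $j$ in the layers before that of $i$,}\\
 \text{then }z_i(\theta')=z_{i,\pi}(\theta').
\end{gathered}
\end{equation}

\begin{proposition}\label{margin}
If $N\ge20$, there is a Borel set $\mathcal G\subset X_R$ with
$\gamma(X_R\setminus\mathcal G)\le C/N$ such that, for all $\theta\in\mathcal G$ and
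all neurons $i$,
\[
 |z_i(\theta)|\ge N^{-CL}S^{\ell}_\theta(1/2),\qquad \ell=\ell_{i,\pi(\theta)}.
\]
\end{proposition}

\begin{proof}
\textbf{Step 1. The exceptional set.}
Let $C_3$ be large, and let $C_4$ be large in terms of $C_3$. Put
\[
 \eps=N^{-3},\qquad r_m=1-\frac m{2L},\qquad \eta_m=N^{-C_4m},\qquad
 \tau_m=N^{-C_3}\eta_{m-1}.
\]
First remove from $X_R$ all $\theta$ such that $S(1)>e^{8N}S(1/2)$ for some
$\ell_{i,\pi}$. These measurements are deterministic, so by Theorem \ref{MT2} this
removes measure at most $CN2^Ne^{-2N}\le C/N$.

Next remove the sets $Z(z_i,\tau_mv,\lambda,3\eta_m/\tau_m)$, for $1\le m\le L$, $i$ in
layer $m$ and $v\in\mathcal V_\eps(1)$. Here $1/\lambda\ge1$ is the constant in
\eqref{pol}. We have $\norm{\tau_mv}_\HH\le1$ for large $C_3$. By Lemma \ref{small},
these sets have total measure at most $N^CN^{(C_3-C_4)/4}\le1/N$. Let $\mathcal G$ be
what remains.

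\medskip\noindent
\textbf{Step 2. Induction on the layers.}
Fix $\theta\in\mathcal G$ and $\pi=\pi(\theta)$. We claim that every neuron $i$ in
layer $m$ satisfies
\begin{equation}\label{stable}
 |z_i(\theta)|\ge\sup_{h\in\eta_m\mathcal C_\eps(r_m)}
 |z_{i,\pi}(\theta+h)-z_{i,\pi}(\theta)|+\eta_m^5S(r_m),
\end{equation}
where $S$ is the sensitivity of $\ell_{i,\pi}$ at $\theta$. This implies the
proposition.

Assume \eqref{stable} in the earlier layers. The sets $\eta_m\mathcal C_\eps(r_m)$
decrease with $m$, so \eqref{pattern} gives
\begin{equation}\label{local}
 z_i=z_{i,\pi}\quad\text{on }\theta+\eta_{m-1}\mathcal C_\eps(r_{m-1}).
\end{equation}
The interval $[r_m,r_{m-1}]$ contains more than $8N$ consecutive intervals of length
$\eps$. Since $S(1)\le e^{8N}S(1/2)$, one of them, say $[r,r+\eps]$, satisfies
$\bar S:=S(r+\eps)\le eS(r)$. If $\bar S=0$, the right side of \eqref{stable} vanishes
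by \eqref{hol}. So assume $\bar S>0$.

Expand $z_{i,\pi}(\theta+h)=z_i(\theta)+\sum_{j\ge1}g_j(h)$ in homogeneous
polynomials, and let $b_j=\sup_{\mathcal C_\eps(r+\eps)}|g_j|$. By \eqref{hol} and
Proposition \ref{detect}(a),
\[
 b_j\le C^j\bar S,\qquad
 A:=\max_{1\le j\le4}b_j\tau_m^j\ge\eps^C\tau_m^4\bar S>0 .
\]
As $\tau_m\le N^{-C_3}$, a large $C_3$ ensures that $\tau_m^5\bar S\le A$ and that
$b_j\tau_m^j\le A$ for all $j\ge1$. Because $\eta_m\le\tau_m/2$, the right side of
\eqref{stable} is at most
\[
 \sum_{j\ge1}b_j\eta_m^j+\eta_m^5\bar S\le3(\eta_m/\tau_m)A .
\]
By \eqref{pol}, there are $v\in\mathcal V_\eps(r+\eps)$ and $j\le4$ with
$|g_j(\tau_mv)|\ge\lambda A$. By \eqref{local},
\[
 z_i(\theta+t\tau_mv)=z_i(\theta)+\sum_{j\ge1}g_j(\tau_mv)t^j\qquad(|t|<1).
\]
If \eqref{stable} failed, $\theta$ would thus belong to
$Z(z_i,\tau_mv,\lambda,3\eta_m/\tau_m)$. This set was removed in Step 1.
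\end{proof}

\subsection{Entropy of interior perturbations}

\begin{lemma}\label{entropy}
Let $\mathcal F\subset X_R$ be a set of functions that coincide outside $B_{1/4}$, and
let $k\ge1$ be an integer. Then $\mathcal F$ can be divided into at most
$\exp(C_5k^{2d-1})$ classes such that, for $\theta,\theta'$ in the same class and
every measurement $\ell$,
\[
 |\ell(\Lambda(\theta'))-\ell(\Lambda(\theta))|\le Ce^{-k}S^\ell_\theta(1/2).
\]
\end{lemma}

\begin{proof}
Fix $\bar\theta\in\mathcal F$, and let $U$, $\Gamma$ and
$\mathcal R=\one_{B_{1/4}}P_{B_{1/2}}$ be its operators. For $\theta\in\mathcal F$,
Lemma \ref{pert} with $b=e^\theta-e^{\bar\theta}$ gives
\[
 \Lambda(\theta)=\Lambda(\bar\theta)+U^*\mathcal R^*T_\theta\mathcal RU,\qquad
 \norm{T_\theta}\le C,\qquad U=(I+\Gamma b)U_\theta .
\]
Hence $\Lambda(\theta')-\Lambda(\theta)=U_\theta^*AU_\theta$, where
\[
 A=(I+b\Gamma)\,\mathcal R^*(T_{\theta'}-T_\theta)\mathcal R\,(I+\Gamma b)
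\]
is supported in $B_{1/2}$. By Lemma \ref{sing}, there is an orthogonal projection
$\Pi$ of rank $j\le Ck^{d-1}$ with $\norm{\mathcal R-\Pi\mathcal R}\le e^{-k}$. The
operators $\Pi T_\theta\Pi$ lie in a ball of radius $C$ in a normed space of dimension
$j^2$. Divide this ball into at most $(Ce^k)^{j^2}$ sets of diameter $e^{-k}$. In each
resulting class, $\norm A\le Ce^{-k}$.
\end{proof}

\subsection{Proof of Theorem \ref{MT1} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{MT1}]
Choose $R$ with $\gamma(X_R)\ge1-\delta/2$.

\medskip\noindent
\textbf{Step 1. Parameters.}
Let $\bar N=N^p$, where $p\ge5$ is an integer chosen at the end. Until then, constants
do not depend on $p$. Put $k=\lceil C_6L\log\bar N\rceil$. We take $C_6\ge1$ so large
that the factor $Ce^{-k}$ of Lemma \ref{entropy} is at most the factor
$\bar N^{-C(L+1)}$ of Proposition \ref{margin} for depth $L+1$ and size $\bar N$.
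Assume $C_5\ge1$, and let $\kappa$ be the least integer with
$n:=\kappa^d\ge C_5k^{2d-1}$.

Divide a fixed cube in $B_{1/4}$ into $n$ equal subcubes with centers $y_i$. With a
fixed nonzero bump $\psi$, define
\[
 \psi_i=\kappa^{-\beta}\psi(\kappa(\cdot-y_i)),
\]
supported in the $i$th subcube. For each integer $m\ge0$, disjointness gives
$\norm{\sum t_i\psi_i}_{H^m}\le C_m\kappa^{m-s}|t|$. By interpolation and Assumption
\ref{ass}, we may scale $\psi$ by a fixed constant so that
$\norm{\sum t_i\psi_i}_\HH\le|t|$. Then $\norm{\psi_i}_{L^2}=c\kappa^{-s}$, and the
functions $\zeta_i=\psi_i/\norm{\psi_i}_{L^2}$ are orthonormal.

Write $\theta=\theta_0+\sum\xi_i\psi_i$ as in \eqref{gauss}. Since $G\le I$, the
density of $\xi$ is at most $(2\pi)^{-n/2}$. Finally, let
$\varepsilon_0=c_0\kappa^{-\beta}$, where $0<c_0\le1$ is fixed in Step 3 independently
of $p$.

\medskip\noindent
\textbf{Step 2. One more layer.}
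If $\theta\in X_R$ and the error of $F$ at $\theta$ is at most $\varepsilon_0$, then
$|\langle F(\Lambda(\theta)),\zeta_i\rangle|\le C$. Append a hidden layer whose neurons
have the arguments
\[
 \langle F(\Lambda(\theta)),\zeta_i\rangle-y,\qquad1\le i\le n,
\]
where $y$ runs over a grid of mesh $\varepsilon_0/\sqrt n$ in $[-C,C]$. These arguments
are affine in the last hidden layer of $F$. The number of new neurons is at most
$Cn^{3/2}/\varepsilon_0\le C(pN\log N)^C$. For large $p$, uniformly in $N\ge2$, the
enlarged network therefore has size at most $\bar N$.

Let $\mathcal G$ be given by Proposition \ref{margin} for this network. Let
$\mathcal A\subset\mathcal G$ be the set where the error of $F$ is at most
$\varepsilon_0$.

\medskip\noindent
\textbf{Step 3. The set $\mathcal A$ is small.}
Fix $\theta_0$. Lemma \ref{entropy} divides
$\mathcal A\cap(\theta_0+\operatorname{span}\{\psi_i\})$ into at most $e^n$ classes.
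Let $\theta,\theta'$ lie in one class, with coordinates $\xi,\xi'$, and put
$\pi=\pi(\theta)$. By the choice of $k$, every neuron $j$ satisfies
$|z_{j,\pi}(\theta')-z_{j,\pi}(\theta)|\le|z_j(\theta)|$. By \eqref{pattern}, it
satisfies $|z_j(\theta')-z_j(\theta)|\le|z_j(\theta)|$ as well.

For each $i$, apply this to the new neuron whose grid point is nearest to
$\langle F(\Lambda(\theta)),\zeta_i\rangle$. We get
\[
 |\langle F(\Lambda(\theta'))-F(\Lambda(\theta)),\zeta_i\rangle|\le\varepsilon_0/\sqrt n .
\]
On the other hand, the mean value theorem gives
$|\langle e^{\theta'}-e^\theta,\zeta_i\rangle|\ge e^{-R}\norm{\psi_i}_{L^2}|\xi_i'-\xi_i|$.
Both errors are at most $\varepsilon_0$, so Bessel's inequality yields
\[
 c\kappa^{-s}|\xi'-\xi|\le
 \Big(\sum_i\langle e^{\theta'}-e^\theta,\zeta_i\rangle^2\Big)^{1/2}\le3\varepsilon_0 .
\]
Since $\kappa^{s-\beta}=\sqrt n$, a small $c_0$ ensures that
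$|\xi'-\xi|\le e^{-3}\sqrt n$.

A ball of this radius in $\R^n$ has volume at most $(2\pi e)^{n/2}e^{-3n}$, and hence
probability at most $e^{-2n}$. Summing over the classes and integrating in $\theta_0$
gives $\gamma(\mathcal A)\le e^{-n}$.

The probability that the error is at most $\varepsilon_0$ is thus bounded by
$\delta/2+C/\bar N+e^{-n}$. As $\bar N\ge2^p$ and $n\ge p\log2$, this is at most
$\delta$ for a large fixed $p$. For this $p$,
\[
 \varepsilon_0\ge c\,k^{-(2d-1)\beta/d}\ge c\,(L\log N)^{-q}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The second moment is finite by Fernique's theorem and the bound
$\norm{\Lambda(\theta)}\le Ce^{\norm\theta_\infty}$. Full support of $\mu$ makes the
maps from $\mathcal L$ to $W_\mu$ and $V_\mu$ injective. A centered Gaussian measure
charges every ball about the origin, and the samples are $C^1$ when $\beta>1$. So the
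event $e^\theta\in Y_M(\Omega)$ has probability $2\delta>0$. On this event
$\Sigma_M(\Lambda(\theta))=e^\theta$. By Theorem \ref{MT1}, the error exceeds
$c(L\log N)^{-q}$ on a part of it of probability at least $\delta$.
\end{proof}

\subsection{Proof of Proposition \ref{upper}}

Restrict to a bounded set of $H^m(\Omega)$ of probability at least $1-\delta$. On this
set, the stability theorems of \cite{Ale88} ($d\ge3$) and \cite{BFR07} ($d=2$) give
$C,q_0>0$ such that
\[
 \norm{a-a'}_\infty\le C\big|\log\norm{\Lambda_a-\Lambda_{a'}}\big|^{-q_0}
 \qquad\text{whenever }\norm{\Lambda_a-\Lambda_{a'}}\le1/2 .
\]
Apply Lemmas \ref{pert} and \ref{sing} with background conductivity $1$ and $D=\Omega$.
For each $k$, the leading right singular vectors $f_1,\dots,f_j$ of $\one_{D'}U$, with
$j\le Ck^{d-1}$, define an encoder
$x(a)=(\langle\Lambda_af_i,f_{i'}\rangle)_{i,i'\le j}$ such that
\[
 \norm{\Lambda_a-\Lambda_{a'}}\le|x(a)-x(a')|_1+Ce^{-k}.
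\]
The entries of $x(a)$ are bounded. So the encoded set has an $e^{-k}$-net
$x(a_1),\dots,x(a_n)$ in the $\ell^1$ norm with $\log n\le Ck^{2d-1}$. Put
\[
 w_i=\sigma\big(2-e^k|x-x(a_i)|_1\big),\qquad
 \lambda_i=\sigma\Big(1-\sum_{i'<i}w_{i'}\Big)-\sigma\Big(1-\sum_{i'\le i}w_{i'}\Big),
 \qquad F=\sum_i\lambda_ia_i .
\]
Since $|t|=\sigma(t)+\sigma(-t)$, this network has depth $3$ and size at most
$\exp(Ck^{2d-1})$. At $x=x(a)$, the $\lambda_i$ are nonnegative, sum to one, and vanish
unless $|x-x(a_i)|_1<2e^{-k}$. For large $k$ the error is therefore at most
$Ck^{-q_0}$. Take the largest $k$ allowed by $N$, and $q'=q_0/(2d-1)$. \qed

\section{Discussion}\label{S9}

\subsection{Conclusions}

For ReLU networks of fixed depth, the approximation theorem for the inverse mapping in
\cite{CMV24} admits no algebraic rate under log-normal Mat\'ern priors, however large
the smoothness $\beta$. Principal components, learned linear encoders and unbounded
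weights do not change this. The same holds for any continuous piecewise affine
activation with finitely many pieces, since it is a finite combination of ReLU units.

\subsection{Instability and nonlinearity}

Instability alone does not explain Theorem \ref{MT1}. The linearization at $a=1$ is
also exponentially unstable, but each Fourier coefficient of the perturbation is a
continuous linear functional of its data \cite{Cal80}. Since
$t=\sigma(t)-\sigma(-t)$, one hidden layer returns a truncated Fourier series and
achieves an algebraic rate. Our lower bound comes from multiple scattering, through
the interaction terms \eqref{e1} and \eqref{e3}.

\subsection{Unsolved problems}

The exponent $q$ comes from the count in Lemma \ref{entropy}, and we do not claim that
it is optimal. The proof does not cover smooth activations, or nonlinear encoders and
decoders. It also needs compactly supported functions in the Cameron--Martin space, so
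priors with analytic samples remain open.

\end{document}
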